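\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\Ar}{\mathcal A}
\newcommand{\PP}{\mathcal P}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Mov}{\mathsf{Mov}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Susp}{\mathsf{Susp}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Stay}{\mathsf{Stay}}
\newcommand{\pay}{\mathsf{payoff}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\One}{\mathbf 1}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\DTIME}{\mathsf{DTIME}}
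\newcommand{\BP}{\beta_2\mathsf{P}}
\newcommand{\BPM}{\beta_2\mathsf{P}^{+}}
\newcommand{\SCV}{\mathsf{SCV}}

\begin{document}

\title[Pure Nash equilibria with Streett and ordered B\"uchi objectives]
{Pure Nash equilibria in concurrent games\\ with Streett and ordered B\"uchi objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider pure Nash equilibria in finite concurrent deterministic games,
where the transition table is explicit and strategies observe states but not
actions. We settle two cases left open in the complexity classification of
Bouyer, Brenguier, Markey and Ummels. For Streett objectives, the existence and
constrained existence problems are $\PSPACE$-complete, already with three
players; with two players they are $\NP$-complete. For B\"uchi objectives
ordered by conjunction or lexicographically, the existence problem was known to
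be $\PT$-hard and in $\NP$. We prove that it is polynomial-time equivalent to
the evaluation of monotone circuits whose gates may guess $O(\log^2 n)$ bits.
It can therefore be solved in time $n^{O(\log n)}$, and it is in $\PT$ if, and
only if, the limited-nondeterminism class $\BP$ equals $\PT$. Under the
exponential time hypothesis, the exponent is optimal up to a constant factor,
and the problem is neither in $\PT$ nor $\NP$-hard.
\end{abstract}

\maketitle

\section{Introduction}

A system made of several components, each with its own goal, can be modelled as
a game on a graph. When the components act simultaneously, the game is called
concurrent. Its stable behaviours are described by Nash
equilibria~\cite{Nash50}, in which nobody gains by being the only one to change
her strategy. A concurrent game may have no equilibrium in pure strategies, so
the first algorithmic question is whether it has one. A second question is
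whether it has one whose payoffs lie between given bounds.

Bouyer, Brenguier, Markey and Ummels~\cite{BBMU15} studied both questions for
players who see the states of the game but not each other's actions. In this
model a deviation may be noticed while its author remains unknown, and all its
possible authors must then be punished together. Their \emph{suspect game}
captures this, and gives matching upper and lower bounds for most
$\omega$-regular preferences. Three gaps remain in their tables: Streett
objectives, B\"uchi objectives ordered by conjunction or lexicographically, and
objectives given by deterministic automata. For conjunctions they explicitly
ask whether the existence problem is in $\PT$ or is
$\NP$-hard~\cite[Sect.~3.4]{BBMU15}.

\subsection*{Our contributions}
We close the first two gaps, in the model of~\cite{BBMU15}: games are finite
and deterministic, transition tables are explicit, and strategies are pure and
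based on states. The results are listed in Table~\ref{tab}. We do not treat
objectives given by automata.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{r|c|c|c}
\hline
Preferences & Problem & In \cite{BBMU15} & This paper\\
\hline
Streett & (Constr.) existence & $\PT^{\NP}_{\parallel}$-h., in $\PSPACE$
  & $\PSPACE$-c.\\
Streett, three players & (Constr.) existence & in $\PSPACE$ & $\PSPACE$-c.\\
Streett, two players & (Constr.) existence & in $\PSPACE$ & $\NP$-c.\\
B\"uchi, conjunction & Existence & $\PT$-h., in $\NP$ & $\BPM$-c.\\
B\"uchi, lexicographic & Existence & $\PT$-h., in $\NP$ & $\BPM$-c.\\
\hline
\end{tabular}
\medskip
\caption{Previous and new bounds (Theorems~\ref{thm:streett}
and~\ref{thm:buchi}). The class $\BPM$ is defined in Section~\ref{ssec:beta}.}
\label{tab}
\end{table}

In Section~\ref{sec:streett} we prove that both problems are $\PSPACE$-complete
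for Streett objectives. Hardness needs only one Streett player, one parity
player and one B\"uchi player. With two players the problems are $\NP$-complete,
so three is the least possible number unless $\NP=\PSPACE$.

In Section~\ref{sec:buchi} we turn to the conjunction and lexicographic
preorders. Recall that $\BP$ is polynomial time with $O(\log^2 n)$
non-deterministic bits. We write $\BPM$ for the class obtained by composing such
computations along a monotone circuit; it satisfies
\[
\BP\subseteq\BPM\subseteq\NP\cap\PT^{\BP}\subseteq\DTIME(n^{O(\log n)}).
\]
We prove that the existence problem is $\BPM$-complete. Under the exponential
time hypothesis (ETH), neither of the two alternatives proposed
in~\cite{BBMU15} holds: the problem is not $\NP$-hard, and it cannot be solved
in time $n^{o(\log n)}$. Our algorithm runs in polynomial time when the number
of players, or the number of targets per player, is bounded.

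\subsection*{Example}
A scheduler and two clients each send one bit on a channel, which displays only
the parity of the sum. If the sum is even, the system shuts down, and this is
the goal of the scheduler. Otherwise the scheduler has to select one of two
modes, $u$ or $v$, in every later round. The first client has two needs, which
are served only in mode $u$. The second has two needs, served only in mode $v$.
A client wins if both her needs are served infinitely often.

This game has no equilibrium. In an equilibrium the sum would be even, since
otherwise the scheduler would flip her bit. After an unexpected odd sum she
cannot tell which client cheated, and every sequence of modes satisfies one of
them; that client gains by cheating. Now add a mode that serves exactly one need
of each client. Threatening to use it forever sustains an equilibrium. A
punishment thus involves choosing, for each suspect, one need to neglect. With
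$\log n$ suspects having $n$ needs each, this choice takes $\log^2 n$ bits.

\subsection*{Related work}
The closest work is~\cite{BBMU15}. From it we take the suspect game, the
logarithmic bound on the number of suspects, the $\PSPACE$ upper bound for
Streett objectives, and the idea of refining strongly connected components when
preferences are monotonic. Our encoding of zero-sum games combines two of its
devices: an initial matching-pennies module, and states where the successor is
determined by a modular sum of actions.

In turn-based games, constrained existence for Streett objectives is
$\NP$-complete~\cite{Ummels08}. In their study of concurrent rational synthesis,
Condurache, Oualhadj and Troquard~\cite{COT18} note that only a $\PSPACE$ upper
bound follows from~\cite{BBMU15} for these objectives. Bhaduri~\cite{Bhaduri25}
adds social-welfare and Pareto requirements for several of the objectives whose
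complexity was already known. We are not aware of any published improvement of
the two gaps considered here. A difference between two and three players also
appears in the study of bisimulation invariance of equilibria~\cite{GHPW19}.

Several of our tools come from zero-sum games. The clause--literal game of
Section~\ref{sec:streett} adapts the reduction of Hunter and Dawar for Muller
games~\cite{HD05}. What we add is that its winning condition can be split into
one Rabin and one parity condition. By comparison, conjunctions of two parity
conditions are $\mathsf{coNP}$-complete~\cite{CHP07}. The strategy that
remembers the last value seen for each variable, used in
Lemma~\ref{lem:consistent}, comes from reductions in that line of work
(see~\cite{CHP07} and~\cite[Sect.~5.6]{BBMU15}). Lemma~\ref{lem:region} adapts
the classical algorithm for generalised B\"uchi games (see~\cite{CDHL16}).
Lemma~\ref{lem:cover} is close to the antichain decomposition of thresholds by
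Bruy\`ere, Hautem and Raskin~\cite{BHR18}; we also need it to be monotone in the
threshold. Limited nondeterminism goes back to Kintala and Fischer~\cite{KF80};
see also~\cite{DT90,PY96}.

\section{Definitions}

\subsection{General definitions}
Logarithms are in base $2$. Unless stated otherwise, reductions are
polynomial-time many-one reductions. For an infinite sequence
$\rho=\rho_0\rho_1\cdots$, we write $\rho_{\le i}$ for $\rho_0\cdots\rho_i$, and
$\Inf(\rho)$ for the set of elements that occur infinitely often in $\rho$.

An \emph{arena} is a finite directed graph without dead ends, each vertex of
which belongs to Eve or to Adam. The owner of the current vertex chooses the
next one. A strategy makes these choices as a function of the path so far, and
its outcomes are the infinite paths that agree with it.

\subsection{Concurrent games and Nash equilibria}
\begin{definition}
A \emph{concurrent game} $\G$ consists of a finite set $S$ of states, a finite
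set $\Agt$ of players, and the following data:
\begin{itemize}
\item a finite non-empty set $\Mov(s,A)$ of actions for each state $s$ and
  player $A$; the elements of $\Mov(s)=\prod_{A}\Mov(s,A)$ are the \emph{moves}
  at $s$;
\item a successor $\Tab(s,m)\in S$ for each state $s$ and move $m\in\Mov(s)$;
\item a preorder $\precsim_A$ on the subsets of $S$ for each player $A$.
\end{itemize}
\end{definition}

Histories and plays are the finite and infinite paths along the edges
$(s,\Tab(s,m))$. Player $A$ compares two plays $\rho$ and $\pi$ by comparing
$\Inf(\rho)$ and $\Inf(\pi)$ under $\precsim_A$; this covers all the preferences
that we need. We write $\prec_A$ for the strict part of $\precsim_A$.

A \emph{strategy} for $A$ maps each history to an action of $A$ at its last
state. A \emph{profile} $\sigma$ gives a strategy to each player. It prescribes
a move $\sigma(h)$ after each history $h$, and has a unique outcome from each
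state. It is a \emph{Nash equilibrium} (NE) from $s_0$, with outcome $\pi$, if
$\Inf(\rho)\precsim_A\Inf(\pi)$ for every player $A$ and every play $\rho$ from
$s_0$ that $A$ can obtain by changing her own strategy alone.

As in~\cite{BBMU15}, the table $\Tab$ is listed entry by entry. The size $n$ of
the input therefore bounds the number of pairs $(s,m)$ with $m\in\Mov(s)$.

\subsection{Decision problems}
Given $\G$ and $s_0$, the \emph{NE existence problem} asks whether there is an
NE from $s_0$. In the \emph{constrained NE existence problem}, we are also given
non-empty sets of states $I^-_A$ and $I^+_A$ for each player, and the outcome
$\pi$ must satisfy $I_A^-\precsim_A\Inf(\pi)\precsim_A I_A^+$ for all $A$. We
speak of \emph{lower constraints} when the upper bounds $I_A^+$ are omitted.

\subsection{Preference relations}
\subsubsection{Single objectives}
An objective declares each set $I\subseteq S$ winning or losing. Then
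$I\precsim K$ holds when $I$ is losing or $K$ is winning. We use the following
objectives.
\begin{itemize}
\item \textbf{B\"uchi}, given by a target $T$: the set $I$ wins if it meets $T$.
\item \textbf{Parity}, given by integer priorities on states: $I$ wins if its
  least priority is even.
\item \textbf{Streett}, given by a list of pairs $(Q,Q')$ of sets of states: $I$
  wins if, for every pair such that $I$ meets $Q$, it also meets $Q'$.
\item \textbf{Rabin}: the complement of a Streett objective.
\end{itemize}
A B\"uchi objective is the Streett objective with the single pair $(S,T)$. A
parity objective is a Streett objective with one pair for each odd priority $d$,
made of the states of priority $d$ and the states of smaller priority.

\subsubsection{Ordered B\"uchi objectives}
Here a player has a non-empty list of targets $T_1,\dots,T_k\subseteq S$. The
vector $\pay(I)\in\{0,1\}^k$ has a $1$ in position $j$ when $I$ meets $T_j$. Sets
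are compared through their payoffs, using one of two preorders. We write $\One$
for the vector $(1,\dots,1)$.
\begin{itemize}
\item \textbf{Conjunction}: $v\precsim w$ if $v\ne\One$ or $w=\One$.
\item \textbf{Lexicographic}: $v\precsim w$ if $v=w$, or $v_i<w_i$ at the first
  position $i$ where they differ.
\end{itemize}

\subsection{Limited nondeterminism}\label{ssec:beta}
A language is in $\BP$ if its words of length $n$ are recognised by a
polynomial-time verifier using witnesses of $O(\log^2 n)$ bits. We need to
compose such computations in a monotone way.

\begin{definition}
A \emph{search circuit} with $\ell$ variables is a list $C_1,\dots,C_t$ of
Boolean circuits, called its \emph{components}. Their inner gates are binary
$\wedge$ and $\vee$ gates. A leaf of $C_i$ is a constant, a literal over the
$\ell$ variables, or a \emph{reference} to some $C_h$ with $h<i$. The
\emph{values} $g_1,\dots,g_t\in\{0,1\}$ are defined in this order: $g_i=1$ if,
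and only if, some valuation of the variables makes $C_i$ true when each
reference to $C_h$ is read as $g_h$.
\end{definition}

Each component thus has its own existential quantifier, and references are never
negated. The \emph{search-circuit value problem} $\SCV$ takes an integer $N\ge2$
in unary and a search circuit with $\ell\le\log^2N$ variables, and asks whether
$g_t=1$. We denote by $\BPM$ the class of problems that reduce to $\SCV$; this
notation is ours.

We use ETH~\cite{IPZ01} only through its consequence that 3-SAT with $\ell$
variables cannot be solved in deterministic time $2^{o(\ell)}$.

\section{Preliminary results}

We first locate $\BPM$ among the standard classes. We then give the construction
on which all our lower bounds rest.

\subsection{Evaluating search circuits}
\begin{lemma}\label{lem:class}
$\BP\subseteq\BPM\subseteq\NP\cap\PT^{\BP}$, and
$\PT^{\BP}\subseteq\DTIME(n^{O(\log n)})$.
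\end{lemma}
\begin{proof}
Given a $\BP$ verifier and an input of length $n$, build the usual circuit that
checks a witness, and push its negations to the leaves. For a suitable
$N=n^{O(1)}$, this is an instance of $\SCV$ with $t=1$.

Conversely, the restriction of $\SCV$ to $t=1$ is in $\BP$, and $t$ successive
queries to it compute $g_1,\dots,g_t$. For membership in $\NP$, guess one
valuation for each component, and evaluate the components in order, feeding the
results $g'_h$ into the references. By induction and monotonicity $g'_i\le g_i$
for all $i$, and suitable guesses give equality. The last inclusion is obtained
by trying all witnesses for each query.
\end{proof}

\subsection{Encoding a zero-sum game as an NE existence problem}
Let $\Ar$ be an arena with vertex set $V$ and initial vertex $v_0$. Assume that
each vertex $v$ of Adam has at most two successors, written $v^0$ and $v^1$
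(possibly equal). For $p\ge1$, the game $\G(\Ar,p)$ has states
$V\uplus\{\init,\ok\}$ and players $R,D_1,\dots,D_p$. Its transitions are as
follows; a player who is not mentioned has a single action.
\begin{itemize}
\item At $\init$, all $p+1$ players choose a bit. The game goes to $\ok$ if the
  sum is even, and to $v_0$ otherwise. The state $\ok$ is a sink.
\item At a vertex of Eve, player $R$ chooses the successor.
\item At a vertex $v$ of Adam, each $D_j$ chooses a bit. The game goes to $v^b$,
  where $b$ is the sum of these bits modulo $2$.
\end{itemize}
The table has $O(2^p\cdot|\Ar|)$ entries.

\begin{proposition}\label{prop:gadget}
Equip $\G(\Ar,p)$ with preferences such that $I\prec_R\{\ok\}$ for every
non-empty $I\subseteq V$. Then every NE from $\init$ has outcome
$\init\cdot\ok^\omega$, and the following are equivalent:
\begin{enumerate}
\item there is an NE from $\init$;
\item Eve has a strategy in $\Ar$ from $v_0$ whose outcomes $\rho$ all satisfy
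  $\Inf(\rho)\precsim_{D_j}\{\ok\}$ for every $j$.
\end{enumerate}
\end{proposition}
\begin{proof}
If the outcome of a profile enters $V$, then $R$ gains by flipping her first
bit. This proves the first claim.

Let $\sigma$ be an NE. After a path $h$ from $v_0$, let Eve choose the successor
that $R$ chooses after $\init\cdot h$. Fix an outcome $\rho$ of this strategy
and an index $j$. Player $D_j$ can produce $\init\cdot\rho$ on her own. She
flips her bit at $\init$. After a history $\init\cdot\rho_{\le i}$ that ends in
a vertex of Adam, the other bits are fixed by $\sigma$, and she chooses hers so
that the next state is $\rho_{i+1}$. As $\sigma$ is an NE, we get
$\Inf(\rho)\precsim_{D_j}\{\ok\}$.

Conversely, let $\tau$ be a strategy as in (2). Let all players choose $0$
whenever they choose a bit, and let $R$ follow $\tau$ in $V$. The outcome is
$\init\cdot\ok^\omega$, which is optimal for $R$. A deviation of $D_j$ yields
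either this play or $\init\cdot\rho$ for some outcome $\rho$ of $\tau$. The
profile is therefore an NE.
\end{proof}

Since only one outcome is possible, lower bounds obtained from
Proposition~\ref{prop:gadget} also hold for the constrained problems: take
$\{\ok\}$ for all the thresholds.

\section{The suspect game}

The material of this section is from~\cite[Sect.~4]{BBMU15}. We restate it in
the form that we use, with short proofs for our class of preferences.

\subsection{Construction and correctness}
For a move $m$ at $s$, let $m[A\mapsto a]$ be the move in which the action of
$A$ is replaced with $a$. For a state $t$, let
\[
\Susp(s,m,t)=\{A\in\Agt\mid\exists a\in\Mov(s,A).\ \Tab(s,m[A\mapsto a])=t\}.
\]
The suspect game is played on configurations $(s,P)$, where $P\subseteq\Agt$ is
the set of suspects. Eve announces a move $m\in\Mov(s)$, Adam chooses any state
$t$, and the next configuration is $(t,P\cap\Susp(s,m,t))$.

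Fix $K\subseteq S$. Eve wins a play with state sequence $\rho$ if
$\Inf(\rho)\precsim_AK$ for every player $A$ who remains a suspect forever. This
condition does not depend on finite prefixes. Let $W(K)$ be the set of
configurations from which Eve has a winning strategy. A move $m$ at $s$ is
\emph{$K$-safe} if $(t,\Susp(s,m,t))\in W(K)$ for all $t\ne\Tab(s,m)$. We write
$G_K$ for the graph on $S$ whose edges are the pairs $(s,\Tab(s,m))$ such that
$m$ is $K$-safe.

\begin{proposition}\label{prop:suspect}
A play $\pi$ is the outcome of an NE from $\pi_0$ if, and only if, it is a path
of $G_{\Inf(\pi)}$.
\end{proposition}
\begin{proof}
Write $K=\Inf(\pi)$. Let $\sigma$ be an NE with outcome $\pi$. Fix $i$, let
$m=\sigma(\pi_{\le i})$, and let $t\neq\pi_{i+1}$. From
$(t,\Susp(\pi_i,m,t))$, and as long as some suspect remains, Eve announces
$\sigma(\pi_{\le i}\cdot h)$, where $h$ is the sequence of states seen from $t$
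on. Suppose that $A$ remains a suspect along a play with state sequence $\rho$.
Each step of $\pi_{\le i}\cdot\rho$ is then obtained from the move of $\sigma$
by changing at most the action of $A$. Hence $A$ can obtain this play on her
own, and $\Inf(\rho)\precsim_AK$. So $m$ is $K$-safe.

Conversely, choose $K$-safe moves $m_i$ with $\Tab(\pi_i,m_i)=\pi_{i+1}$. The
profile prescribes $m_i$ after $\pi_{\le i}$. If the history first leaves $\pi$
by a step from $\pi_i$ to $t$, the profile then follows a fixed winning strategy
of Eve from $(t,\Susp(\pi_i,m_i,t))$. This is well defined, because the sequence
of states determines Eve's earlier moves and the sets of suspects. If $A$ alone
deviates and obtains $\rho\ne\pi$, then she remains a suspect forever, so
$\Inf(\rho)\precsim_AK$.
\end{proof}

\subsection{Size of the suspect game}
Let $\PP$ consist of the empty set and all subsets of the sets $\Susp(s,m,t)$
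with $t\ne\Tab(s,m)$. Safety of moves only involves configurations of
$S\times\PP$, and a play that starts in $S\times\PP$ stays there.

\begin{lemma}\label{lem:size}
Every $P\in\PP$ has at most $\log n$ elements, and $\PP$ can be listed in
polynomial time.
\end{lemma}
\begin{proof}
If $t\ne\Tab(s,m)$, each player of $\Susp(s,m,t)$ has at least two actions at
$s$. Hence $2^{|\Susp(s,m,t)|}\le|\Mov(s)|\le n$. There are at most $n^2$
triples $(s,m,t)$, and each contributes at most $n$ subsets.
\end{proof}

\section{Streett objectives}\label{sec:streett}

We first build a zero-sum game from a quantified Boolean formula, and derive the
hardness results from it. We then give an algorithm for two players. Altogether
we prove:

\begin{theorem}\label{thm:streett}
For finite concurrent games with single Streett objectives, the NE existence
problem and the constrained NE existence problem are $\PSPACE$-complete.
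Hardness holds for three players having respectively a Streett, a parity and a
B\"uchi objective. For two players with Streett objectives, both problems are
$\NP$-complete.
\end{theorem}

The general upper bound is known: both problems are in $\PSPACE$ when each
player has a single objective given by a Boolean circuit over the set of states
visited infinitely often~\cite[Sect.~5.5]{BBMU15}, and Streett objectives have
such circuits of polynomial size.

\subsection{Reduction to a clause--literal game}
Deciding the truth of a formula
\[
\psi=Q_1x_1\cdots Q_rx_r.\ c_1\wedge\dots\wedge c_q,
\]
where $q\ge 1$ and the $c_i$ are non-empty clauses, is
$\PSPACE$-complete~\cite{SM73}. We build an arena $\Ar_\psi$. Adam owns vertices
$a_1,\dots,a_q$, and $a_1$ is initial. From $a_i$ he moves to $c_i$ or, if
$i<q$, to $a_{i+1}$. Eve owns one vertex for each clause and one for each of the
$2r$ literals. From a clause she moves to one of its literals, and from a
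literal the play returns to $a_1$.

Every play visits literals infinitely often. Its \emph{leading variable} is the
variable $x_k$ of least index such that $x_k$ or $\neg x_k$ is visited
infinitely often. The play \emph{oscillates} if both literals of its leading
variable are visited infinitely often. Let $\Phi$ be the set of plays that
either have an existential leading variable and do not oscillate, or have a
universal leading variable and oscillate.

\begin{lemma}\label{lem:qbf}
Eve has a strategy whose outcomes are all in $\Phi$ if, and only if, $\psi$ is
true.
\end{lemma}
\begin{proof}
Assume that $\psi$ is true, and fix Skolem functions. They extend each valuation
of the universal variables to a valuation that satisfies all clauses, in which
an existential $x_k$ depends only on universal variables of smaller index. Eve
stores a valuation of the universal variables, initially arbitrary. At a clause
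she picks a literal that is true under its extension. If the variable of this
literal is universal, she then flips its stored value.

Let $x_k$ be the leading variable of an outcome. From some point on, no variable
of smaller index is picked, so none of them is flipped. If $x_k$ is existential,
its value is then constant, and only its true literal can be picked. If $x_k$ is
universal, its value changes exactly when it is picked, so its two literals
alternate. In both cases the outcome is in $\Phi$.

Assume now that $\psi$ is false. Then each valuation of the existential
variables extends to a valuation that falsifies some clause, in such a way that
a universal $x_k$ depends only on existential variables of smaller index. Adam
stores a valuation of the existential variables, and moves from $a_1$ to a
clause that is false under its extension. Eve has to pick a false literal. If
its variable is existential, Adam flips its stored value. As above, a universal
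leading variable eventually has a constant value, so the play does not
oscillate. The literals of an existential leading variable alternate. No outcome
of this strategy is in $\Phi$.
\end{proof}

\subsection{Hardness}
We define objectives in $\G(\Ar_\psi,2)$. Player $R$ has the B\"uchi objective
$\{\ok\}$. Write $L_k$ for the set of literals over $x_1,\dots,x_{k-1}$.

Player $D_1$ has the Streett objective with the following pairs:
\begin{itemize}
\item $(\{\ok\},\varnothing)$;
\item $(\{x_k\},L_k\cup\{\neg x_k\})$ and $(\{\neg x_k\},L_k\cup\{x_k\})$, for
  each existential $x_k$;
\item $(\{x_k\},L_k)$, for each universal $x_k$.
\end{itemize}
Player $D_2$ has a parity objective. The literal $\neg x_k$ has priority $2k-1$.
The literal $x_k$ has priority $2k-1$ if the variable is existential, and $2k$
if it is universal. All other states have priority $2r+1$.

\begin{lemma}\label{lem:split}
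A play $\rho$ of $\Ar_\psi$ is in $\Phi$ if, and only if, it is losing for both
$D_1$ and $D_2$.
\end{lemma}
\begin{proof}
Let $I=\Inf(\rho)$, and let $x_k$ be the leading variable. The pair for $\ok$
and the pairs of index less than $k$ are satisfied, because $I$ misses their
first component. A pair of index $j>k$ is satisfied because $I$ meets $L_j$. So
only the pairs of index $k$ matter for $D_1$. For $D_2$, the least priority in
$I$ is carried by a literal of $x_k$.

If $x_k$ is existential, then $D_2$ loses, and $D_1$ loses exactly when $\rho$
does not oscillate. If $x_k$ is universal, then $D_1$ loses exactly when
$x_k\in I$, and $D_2$ loses exactly when $\neg x_k\in I$.
\end{proof}

The set $\{\ok\}$ is losing for $D_1$ and $D_2$, so
$\Inf(\rho)\precsim_{D_j}\{\ok\}$ means that $D_j$ loses $\rho$. By
Proposition~\ref{prop:gadget} and Lemmas~\ref{lem:qbf} and~\ref{lem:split},
there is an NE from $\init$ if, and only if, $\psi$ is true. This proves
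$\PSPACE$-hardness for three players.

When all quantifiers are existential, $\Phi$ is the set of plays of $\Ar_\psi$
that $D_1$ loses. The same argument in $\G(\Ar_\psi,1)$ then reduces SAT to both
two-player problems.

\subsection{Algorithm for two players}
Let the players be $A$ and $B$. Let $X_A$ be the set of states from which $B$
has a strategy that makes $A$ lose, whatever $A$ does; define $X_B$
symmetrically. The set $X_A$ is the winning region of a turn-based Rabin game,
in which $B$ announces her action and $A$ then picks a compatible successor.
Deciding whether the Rabin player wins is in $\NP$~\cite{EJ88}. Membership in
$X_A$ and in $X_B$ therefore has polynomial certificates.

The algorithm guesses the set $L$ of players who lose in the equilibrium. It
checks the constraints, which only depend on $L$. There are then two cases.

Suppose that $L=\{A,B\}$. A profile is an NE in which both players lose exactly
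when the strategy of each player makes the other lose, whatever the other does.
These are independent requirements on the two strategies. Such an NE thus exists
if, and only if, $s_0\in X_A\cap X_B$, and the algorithm guesses the two
certificates.

Otherwise, assume by symmetry that $L\subseteq\{A\}$. The algorithm guesses a
set $K$ that is losing exactly for the players of $L$. We claim that
\[
(t,P)\in W(K)\quad\Longleftrightarrow\quad P\cap L=\varnothing\ \text{ or }\ t\in X_A.
\]
If $P\cap L=\varnothing$, then Eve wins every play. If not, she wins a play
exactly when $A$ stops being a suspect or loses. The plays in which $A$ remains
a suspect are those compatible with the actions that Eve announces for $B$.
These actions form a strategy for $B$, and Eve can follow any strategy for $B$
in this way. The claim follows.

The algorithm guesses a subset of $X_A$, with certificates. Using it in place of
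$X_A$, it computes a subgraph of $G_K$, which equals $G_K$ for the right guess.
It accepts if $K$ is reachable from $s_0$ in this subgraph and induces a
strongly connected graph with at least one edge. This says that the subgraph has
an infinite path $\pi$ from $s_0$ with $\Inf(\pi)=K$. By
Proposition~\ref{prop:suspect} the algorithm is correct, which ends the proof of
Theorem~\ref{thm:streett}.

\section{Ordered B\"uchi objectives}\label{sec:buchi}

In this section each player has an ordered B\"uchi objective, with the
conjunction or the lexicographic preorder. We write $\kappa$ for the largest
number of targets of a player.

\begin{theorem}\label{thm:buchi}
For finite concurrent games with ordered B\"uchi objectives, with the
conjunction or lexicographic preorders:
\begin{enumerate}
\item the NE existence problem is $\BPM$-complete; hardness holds when all
  players use the conjunction, and also when all use the lexicographic
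  preorder;
\item it can be solved in deterministic time $(\kappa+1)^{d}\cdot n^{O(1)}$,
  where $d=\min(|\Agt|,\log n)$.
\end{enumerate}
Both statements also hold for the NE existence problem with lower constraints.
\end{theorem}

For the upper bounds, we compute equilibria by nested fixed points that are
monotone throughout. The only non-determinism is the choice of one index for
each suspect. We then show that these choices are enough to evaluate any search
circuit.

\subsection{Reduction to a disjunction of co-B\"uchi conditions}
We identify a set of states with its characteristic vector. A monotone circuit
uses only $\wedge$, $\vee$ and constants.

\begin{lemma}\label{lem:cover}
For each player $A$, one can build in polynomial time monotone circuits for maps
$Z^A_0,\dots,Z^A_\kappa\colon2^S\to2^S$ such that, for all $K\subseteq S$ and
all non-empty $I\subseteq S$,
\[
I\precsim_AK\quad\Longleftrightarrow\quad\exists i.\ I\subseteq Z^A_i(K).
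\]
\end{lemma}
\begin{proof}
Let $T_1,\dots,T_k$ be the targets of $A$. Write $v=\pay(I)$ and $w=\pay(K)$.
Each $w_j$ is a disjunction of bits of $K$. For $i>k$, let
$Z^A_i(K)=\varnothing$.

For the conjunction, let $Z^A_0(K)$ be $S$ if $w=\One$, and $\varnothing$
otherwise. For $1\le i\le k$, let $Z_i^A(K)=S\setminus T_i$. Then $I$ is
included in one of these sets exactly when $w=\One$ or $v\neq\One$.

For the lexicographic preorder, and $1\le i\le k$, let
\begin{align*}
Z^A_0(K)&=\{s\mid w_j=1\text{ for all $j$ such that }s\in T_j\},\\
Z^A_i(K)&=\{s\notin T_i\mid w_i=1,\text{ and }w_j=1
  \text{ for all $j<i$ such that }s\in T_j\}.
\end{align*}
Then $I\subseteq Z^A_0(K)$ means that $v_j\le w_j$ for all $j$. As $I$ is not
empty, $I\subseteq Z^A_i(K)$ means that $v_i<w_i$ and that $v_j\le w_j$ for all
$j<i$. Each of these conditions implies $v\precsim w$. Conversely, suppose that
$v\precsim w$. The first condition holds if $v=w$; otherwise the second holds at
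the first position $i$ where $v$ and $w$ differ.

In all cases, each output bit is a constant or a conjunction of some of the
$w_j$.
\end{proof}

In particular, if $K\subseteq K'$ and $I\precsim_AK$ with $I$ non-empty, then
$I\precsim_AK'$. Hence
\begin{equation}\label{eq:mono}
K\subseteq K'\quad\Longrightarrow\quad W(K)\subseteq W(K')
\ \text{ and }\ G_K\subseteq G_{K'}.
\end{equation}

\subsection{How to solve the suspect game}
Fix $K$, and let $\Gamma=S\times\PP$. For $X\subseteq\Gamma$, let
\[
\Pre(X)=\{(s,P)\in\Gamma\mid\exists m\in\Mov(s).\ \forall t\in S.\
(t,P\cap\Susp(s,m,t))\in X\}.
\]
A \emph{selector} for $P\in\PP$ is a map $y\colon P\to\{0,\dots,\kappa\}$; the
empty set has exactly one selector. We set
\[
Z(P,y)=\{(s,P)\mid s\in Z^A_{y(A)}(K)\text{ for all }A\in P\}.
\]
Given $X\subseteq\Gamma$, consider the sequence
\begin{equation}\label{eq:Y}
Y_0=Z(P,y),\qquad Y_{k+1}=Z(P,y)\cap\Pre(X\cup Y_k).
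\end{equation}
It is non-increasing and $|Y_0|\le|S|$, so it is constant from $k=|S|$ on. We
call its limit $\Stay(P,y,X)$. Finally, let
\begin{equation}\label{eq:X}
X_0=\varnothing,\qquad
X_{r+1}=X_r\cup\Pre(X_r)\cup\bigcup_{P,y}\Stay(P,y,X_r),
\end{equation}
where $P$ ranges over $\PP$ and $y$ over the selectors for $P$. This sequence is
non-decreasing, and constant from $r=|\Gamma|$ on.

\begin{lemma}\label{lem:region}
$X_{|\Gamma|}=W(K)\cap\Gamma$.
\end{lemma}
\begin{proof}
We first show that $X_r\subseteq W(K)$, by induction on $r$. As the winning
condition is prefix-independent, Eve can win as soon as the play reaches $X_r$.
In particular she wins from $\Pre(X_r)$. From $Y=\Stay(P,y,X_r)$ she can force
the next configuration into $X_r\cup Y$. If she keeps doing so, either the play
reaches $X_r$, or it stays in $Z(P,y)$ forever. In the second case the suspects
are the players of $P$, and the set of states visited infinitely often is
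included in $Z^A_{y(A)}(K)$ for each $A\in P$. Eve then wins by
Lemma~\ref{lem:cover}.

Now let $X=X_{|\Gamma|}$ and $U=\Gamma\setminus X$. We prove that Adam wins from
$U$, using two facts.
\begin{enumerate}
\item[(a)] From $U$, Adam can answer any move so as to stay in $U$. Indeed,
  $\Pre(X)\subseteq X$.
\item[(b)] For all $P$ and $y$, from any $u\in U$, Adam can force a visit to
  $U\setminus Z(P,y)$ without leaving $U$.
\end{enumerate}
To prove (b), consider the sequence~\eqref{eq:Y} for $X$. Its limit is included
in $X$, so $u\notin Y_k$ for some $k$. We use induction on $k$. There is nothing
to do if $u\notin Z(P,y)$, which covers the case $k=0$. Otherwise
$u\notin\Pre(X\cup Y_{k-1})$, and Adam can answer any move with a configuration
of $U\setminus Y_{k-1}$.

Adam plays in phases, and fixes a cyclic order on the selectors of each $P$.
When a phase starts at $(s,P)$, he takes the next selector $y$ for $P$. He plays
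one step according to (a), and then follows (b) until the configuration is
outside $Z(P,y)$. Each phase is finite and non-empty.

Consider an outcome of this strategy. Its set of suspects is eventually some
fixed $P$. Let $I$ be the set of states visited infinitely often. Each selector
$y$ for $P$ is used in infinitely many phases, so
$I\times\{P\}\not\subseteq Z(P,y)$. If Eve won this play,
Lemma~\ref{lem:cover} would give, for each $A\in P$, an index $y(A)$ such that
$I\subseteq Z^A_{y(A)}(K)$. This selector would satisfy
$I\times\{P\}\subseteq Z(P,y)$, a contradiction.
\end{proof}

\subsection{Algorithm}
It remains to find the set of states that the equilibrium visits infinitely
often, without guessing it. For $a\in S$, let $F_a(K)$ be the set of states that
lie on a closed walk of positive length through $a$ in $G_K$.
By~\eqref{eq:mono}, the map $F_a$ is monotone. The sequence
\begin{equation}\label{eq:K}
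K_a^0=S,\qquad K_a^{e+1}=F_a(K_a^e)
\end{equation}
is thus non-increasing. The set $K_a=K_a^{|S|}$ is a fixed point of $F_a$, and
it contains every $K$ such that $K\subseteq F_a(K)$. We say that $a$ is
\emph{good} if $a\in K_a$ and $a$ is reachable from $s_0$ in $G_{K_a}$.

\begin{lemma}\label{lem:good}
If $a$ is good, then some NE from $s_0$ has an outcome $\pi$ with
$\Inf(\pi)=K_a$. Conversely, if $\pi$ is the outcome of an NE from $s_0$ and
$a\in\Inf(\pi)$, then $a$ is good and $\Inf(\pi)\subseteq K_a$.
\end{lemma}
\begin{proof}
Let $a$ be good. Since $K_a=F_a(K_a)$, each state of $K_a$ lies on a closed walk
through $a$ in $G_{K_a}$, and these walks only visit states of $K_a$. Let $\pi$
go from $s_0$ to $a$ in $G_{K_a}$, and then follow these walks in turn forever.
Then $\Inf(\pi)=K_a$, and Proposition~\ref{prop:suspect} applies.

For the converse, let $K=\Inf(\pi)$. By Proposition~\ref{prop:suspect}, $\pi$ is
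a path of $G_K$. Each state of $K$ occurs between two visits to $a$, so
$K\subseteq F_a(K)$. Hence $a\in K\subseteq K_a$. By~\eqref{eq:mono}, $\pi$ is
also a path of $G_{K_a}$, so $a$ is good.
\end{proof}

There is therefore an NE from $s_0$ if, and only if, some state is good. With
lower constraints, we ask in addition that $I_A^-\precsim_AK_a$ for all $A$.
This is correct by Lemma~\ref{lem:good}, since $I_A^-\precsim_A\Inf(\pi)$ and
$\Inf(\pi)\subseteq K_a$ imply $I_A^-\precsim_AK_a$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:buchi}]
For each $a$ we compute the sequence~\eqref{eq:K}. For each of its terms $K$, we
obtain $G_K$ from~\eqref{eq:Y}, \eqref{eq:X} and Lemma~\ref{lem:region}. By
Lemma~\ref{lem:size}, the set $\Gamma$ has polynomial size, and each $P\in\PP$
has at most $(\kappa+1)^d$ selectors. This proves statement (2).

We now write this computation as a search circuit. An ordinary $\wedge$ or
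$\vee$ gate is a component without literals, so any monotone circuit can be
applied to values that have already been computed. We use
\[
\ell=\lfloor\log n\rfloor\cdot\lceil\log(\kappa+1)\rceil=O(\log^2n)
\]
variables. This is enough to write, in binary, a selector for any $P\in\PP$.

Suppose that we have components for the bits of the sets $Z_i^A(K)$ and of
$X_r$. For each $(s,P)\in\Gamma$, we add one component, whose variables are read
as a selector $y$ for $P$. It computes the bits of $Z(P,y)$ as
\[
[(s',P)\in Z(P,y)]=\bigwedge_{A\in P}\ \bigvee_{0\le i\le\kappa}
\bigl([y(A)=i]\wedge[s'\in Z^A_i(K)]\bigr).
\]
Here $[y(A)=i]$ is a conjunction of literals and $[s'\in Z_i^A(K)]$ is a
reference. A valuation that encodes a number larger than $\kappa$ for some
$A\in P$ yields the empty set, and so contributes nothing. The component then
unrolls the $|S|$ steps of~\eqref{eq:Y}, using references to the bits of $X_r$.
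This needs no negation, because each bit of $\Pre(\cdot)$ is a disjunction of
conjunctions of bits of its argument. The component outputs
\[
[(s,P)\in X_r\cup\Pre(X_r)\cup\Stay(P,y,X_r)].
\]
Since $\Stay(P',y',X_r)\subseteq S\times\{P'\}$, only selectors for $P$ can add
$(s,P)$ in~\eqref{eq:X}. The value of the component is therefore
$[(s,P)\in X_{r+1}]$.

All the other operations have monotone circuits of polynomial size:
\begin{itemize}
\item the sets $Z_i^A(K)$ and the tests $I_A^-\precsim_AK$ are computed from $K$
  by Lemma~\ref{lem:cover};
\item each edge of $G_K$ is a disjunction of conjunctions of bits of
  $X_{|\Gamma|}$;
\item the set $F_a(K)$ and reachability from $s_0$ are obtained from the edges
  of $G_K$ by Boolean matrix products.
\end{itemize}
We unroll~\eqref{eq:X} and~\eqref{eq:K}, and end with a disjunction over $a$.
This gives, in polynomial time, a search circuit whose last value is the answer.
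Choosing $N=n^{O(1)}$ with $\ell\le\log^2N$ completes the reduction to $\SCV$.
\end{proof}

\subsection{Hardness}
Consider an instance of $\SCV$, given by $N$ and $C_1,\dots,C_t$. Let
$p=\lceil\log N\rceil$ and $\kappa=2^p$, so that $2\le\kappa\le2N$. After adding
unused variables, we split the variables into $p$ blocks of $p$ bits. A
valuation is then a tuple $z\in\{1,\dots,\kappa\}^p$. We replace each literal of
block $j$ with a binary tree of $\vee$ gates, whose leaves are the \emph{tests}
``$z_j=a$'' for the values $a$ that make the literal true. This takes polynomial
time and does not change the values $g_i$.

We define an arena $\Ar$ whose vertices are the gates and leaves of all the
components. Write $o_i$ for the output gate of $C_i$; the initial vertex is
$o_t$. Eve owns the $\vee$ gates and Adam the $\wedge$ gates, and the successors
of a gate are its inputs. Each leaf belongs to Eve and has one successor:
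\begin{itemize}
\item a test in $C_i$ leads back to $o_i$;
\item a reference to $C_h$ leads to $o_h$;
\item a constant leads to itself.
\end{itemize}
References decrease the index of the component, so a play follows finitely many
of them. A play is \emph{consistent} if it never reaches a constant $0$ and, for
each $j$, all tests on block $j$ that it visits infinitely often carry the same
value.

\begin{lemma}\label{lem:consistent}
Eve has a strategy from $o_t$ whose outcomes are all consistent if, and only if,
$g_t=1$.
\end{lemma}
\begin{proof}
Throughout the proof, a reference to $C_h$ is evaluated as $g_h$.

Assume that $g_t=1$. For each $i$ with $g_i=1$, fix a valuation $z^i$ that makes
$C_i$ true. Eve maintains the following invariant: if the play is in $C_i$, then
$g_i=1$ and the current vertex is true under $z^i$. At a $\vee$ gate she picks a
true input, and every other edge preserves the invariant. An outcome never
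reaches a constant $0$, and it eventually stays in one component $C_i$. All the
tests that it visits there agree with $z^i$, so it is consistent.

Assume that $g_t=0$. Adam stores a valuation $z$, initially arbitrary. He
maintains the following invariant: if the play is in $C_i$, then $g_i=0$ and the
current vertex is false under $z$. At a $\wedge$ gate he picks a false input,
and at a $\vee$ gate both inputs are false. A false reference leads to some
$o_h$ with $g_h=0$, and this gate is false under every valuation. When the play
reaches a test ``$z_j=a$'', the stored value of $z_j$ differs from $a$, and Adam
replaces it with $a$. The play returns to $o_i$, which is false under the new
valuation because $g_i=0$.

An outcome of this strategy either reaches a constant $0$ or visits tests
infinitely often. In the second case some block $j$ is tested infinitely often,
and any two consecutive tests on that block carry different values. In both
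cases the outcome is not consistent.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:buchi}]
We use the game $\G(\Ar,p)$, which has polynomial size since $2^p\le2N$. Player
$R$ has the single target $\{\ok\}$. Player $D_j$ has targets
$T^j_1,\dots,T^j_\kappa$, where $T^j_b$ consists of
\begin{itemize}
\item all the constants $0$;
\item all the tests ``$z_j=a$'' with $a\neq b$;
\item the state $\ok$, if $b<\kappa$.
\end{itemize}
The payoff of $\{\ok\}$ for $D_j$ is $(1,\dots,1,0)$. For both preorders,
$v\precsim(1,\dots,1,0)$ is equivalent to $v\ne\One$.

A play of $\Ar$ gives $D_j$ the payoff $\One$ exactly when it reaches a constant
$0$, or tests two different values of block $j$ infinitely often. Hence a play
$\rho$ satisfies $\Inf(\rho)\precsim_{D_j}\{\ok\}$ for all $j$ if, and only if,
it is consistent. By Proposition~\ref{prop:gadget} and
Lemma~\ref{lem:consistent}, there is an NE from $\init$ if, and only if,
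$g_t=1$.
\end{proof}

\subsection{Applications}
We finally express Theorem~\ref{thm:buchi} in terms of standard classes and
hypotheses.

\begin{corollary}\label{cor}
Consider the NE existence problem for ordered B\"uchi objectives, with either
the conjunction or the lexicographic preorder.
\begin{enumerate}
\item It is $\BP$-hard, belongs to $\PT^{\BP}$, and can be solved in time
  $n^{O(\log n)}$. It is in $\PT$ if, and only if, $\BP=\PT$.
\item It is not $\NP$-hard, even under polynomial-time Turing reductions, unless
  $\NP\subseteq\DTIME(n^{O(\log n)})$.
\item Under ETH, it cannot be solved in time $n^{o(\log n)}$, and it is neither
  in $\PT$ nor $\NP$-hard.
\item It is in $\PT$ when the number of players, or the number of targets of
  each player, is bounded by a constant.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (1) follows from Theorem~\ref{thm:buchi} and Lemma~\ref{lem:class},
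and it implies (2).

For (3), take a 3-CNF formula with $\ell$ variables and no repeated clause. With
$N=2^{\lceil\sqrt\ell\rceil}$, it is an instance of $\SCV$ with one component.
Our reduction builds, in time $2^{O(\sqrt\ell)}$, a game of size
$n=2^{\Theta(\sqrt\ell)}$. An algorithm running in time $n^{o(\log n)}$ would
thus decide satisfiability in time $2^{o(\ell)}$. So would the inclusion in (2).

Statement (4) follows from the time bound of Theorem~\ref{thm:buchi}, since
$\kappa\le n$ and $(\kappa+1)^{\log n}=n^{\log(\kappa+1)}$.
\end{proof}

\section{Conclusion}

\subsection*{Summary of the results}
We have determined the complexity of the (constrained) NE existence problem for
Streett objectives, and of the NE existence problem for conjunctive and
lexicographic B\"uchi objectives. In both cases the difficulty comes from
punishing several suspects with one strategy. For Streett objectives, two
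suspects already give $\PSPACE$-hardness. For ordered B\"uchi objectives, each
suspect accounts for $O(\log n)$ bits of non-determinism, and there are at most
$\log n$ suspects. The only entries in the tables of~\cite{BBMU15} that this
paper leaves without matching bounds are those for deterministic B\"uchi and
Rabin automata.

\subsection*{Discussion of the hypotheses}
The quasi-polynomial upper bound uses the explicit transition table, through
Lemma~\ref{lem:size}. It also uses the absence of upper constraints, through
Lemma~\ref{lem:good}: with such constraints the problem is
$\NP$-complete~\cite[Sect.~6.4]{BBMU15}. The $\PSPACE$ and $\BPM$ lower bounds
use the fact that actions are hidden, since in Proposition~\ref{prop:gadget}
player $R$ must react in the same way whichever $D_j$ has deviated. Finally,
Theorems~\ref{thm:streett} and~\ref{thm:buchi} are unconditional;
complexity-theoretic assumptions appear only in Corollary~\ref{cor}.

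\begin{thebibliography}{99}

\bibitem{Bhaduri25}
P.~Bhaduri. The complexity of pure strategy relevant equilibria in concurrent
games. arXiv:2505.07501, 2025.

\bibitem{BBMU15}
P.~Bouyer, R.~Brenguier, N.~Markey and M.~Ummels. Pure Nash equilibria in
concurrent deterministic games. \emph{Logical Methods in Computer Science},
11(2:9), 2015.

\bibitem{BHR18}
V.~Bruy\`ere, Q.~Hautem and J.-F.~Raskin. Parameterized complexity of games with
monotonically ordered $\omega$-regular objectives. In \emph{CONCUR}, 2018.
arXiv:1707.05968.

\bibitem{CDHL16}
K.~Chatterjee, W.~Dvo\v{r}\'ak, M.~Henzinger and V.~Loitzenbauer. Conditionally
optimal algorithms for generalized B\"uchi games. In \emph{MFCS}, 2016.

\bibitem{CHP07}
K.~Chatterjee, T.~A.~Henzinger and N.~Piterman. Generalized parity games. In
\emph{FoSSaCS}, 2007.

\bibitem{COT18}
R.~Condurache, Y.~Oualhadj and N.~Troquard. The complexity of rational synthesis
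for concurrent games. In \emph{CONCUR}, 2018. arXiv:1707.06936.

\bibitem{DT90}
J.~D\'{\i}az and J.~Tor\'an. Classes of bounded nondeterminism.
\emph{Mathematical Systems Theory}, 23:21--32, 1990.

\bibitem{EJ88}
E.~A.~Emerson and C.~S.~Jutla. The complexity of tree automata and logics of
programs. In \emph{FOCS}, 1988.

\bibitem{GHPW19}
J.~Gutierrez, P.~Harrenstein, G.~Perelli and M.~Wooldridge. Nash equilibrium and
bisimulation invariance. \emph{Logical Methods in Computer Science}, 15(3:32),
2019.

\bibitem{HD05}
P.~Hunter and A.~Dawar. Complexity bounds for regular games. In \emph{MFCS},
2005.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential
complexity? \emph{Journal of Computer and System Sciences}, 63(4):512--530,
2001.

\bibitem{KF80}
C.~M.~R.~Kintala and P.~C.~Fischer. Refining nondeterminism in relativized
polynomial-time bounded computations. \emph{SIAM Journal on Computing},
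9(1):46--53, 1980.

\bibitem{Nash50}
J.~F.~Nash. Equilibrium points in $n$-person games. \emph{Proceedings of the
National Academy of Sciences}, 36(1):48--49, 1950.

\bibitem{PY96}
C.~H.~Papadimitriou and M.~Yannakakis. On limited nondeterminism and the
complexity of the V-C dimension. \emph{Journal of Computer and System Sciences},
53(2):161--170, 1996.

\bibitem{SM73}
L.~J.~Stockmeyer and A.~R.~Meyer. Word problems requiring exponential time. In
\emph{STOC}, 1973.

\bibitem{Ummels08}
M.~Ummels. The complexity of Nash equilibria in infinite multiplayer games. In
\emph{FoSSaCS}, 2008.

\end{thebibliography}

\end{document}
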